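# Routing as Voting: Which Tasks Have a Bayesian Lottery Ticket?

Claude

*Autonomous unpublished manuscript*

## Abstract

Which tasks can a Transformer solve without error while its MLP stays in the Goldilocks zone? Hidajat, Stoll and An argue that attention must then give every informative token a fixed share of its mass, which would leave only tasks with few informative positions. Their proof establishes less: a token needs attention on only one of two inputs between which it decides the label. We determine what this weaker condition permits. Define the *gain* $\Lambda$ of a one-layer network as its readout's Lipschitz constant, times the size of its values, divided by its margin. For one head, the pairwise condition is necessary and sufficient up to constants. For arbitrarily many heads, a covering linear program gives the least gain within a factor $\sqrt2$. Our main theorem is that every task of gain $\Lambda$ is a decision list of width $O(\Lambda^2\cdot\Lambda^2)=O(\Lambda^4)$, whatever the number of heads, the dimension or the size of the logits. At fixed gain these tasks are therefore learnable in polynomial time under every distribution, and on $T$ bits their VC dimension is $T^{\Theta(\Lambda^2)}$. On bits, $O(\Lambda^4\log T)$ heads attain the optimal gain up to a constant, and the fourth power is necessary. The proofs treat heads as voters who rank tokens.

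## 1 Introduction

A network that groks fits its training set long before it becomes correct on every input (Power et al., 2022). One explanation is that weight decay moves it into a Goldilocks zone of moderate norm (Liu et al., 2023). Hidajat, Stoll and An (2026), henceforth HSA, add a condition on routing. An MLP with a bounded Lipschitz constant cannot react to a token that attention has nearly erased. They conclude that each of the $k$ informative positions must receive mass at least some $\gamma>0$, and they regard such a routing as a lottery ticket.

Attention sums to one, so this would force $k\le1/\gamma$. However, their Appendix C bounds only the sum $\alpha_j(s)+\alpha_j(s')$, where $s$ and $s'$ differ at position $j$ and have different labels. They adopt the per-input condition as a strengthening of this bound.

The strengthening is not necessary for zero error. To compute the OR of $T$ bits, give ones a large logit and value $+1$, and give zeros logit $0$ and value $-1$. A linear readout then has constant margin. All $T$ positions are informative, yet the zeros receive almost no attention whenever a one is present. So we ask:

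> *Which tasks can one attention layer solve within a given Lipschitz budget, when the heads, the dimension and the logits are unrestricted?*

Existing bounds come in three kinds. **Parameter counts** grow with the architecture. **Norm-based bounds** grow with the query-key norm. **Algebraic bounds** restrict the number of heads and the form of the readout. Our question leaves all of these resources free.

We prove four results.

(i) **The Pairwise Decoupling Theorem** (§4.1). For any single-head routing, the least gain is within constant factors of the reciprocal of its pairwise mass.

(ii) **The Gain Theorem** (§4.2). With any number of heads, the least gain is $\Theta(\sqrt K)$, where the *ticket number* $K$ of the task is the value of a linear program.

(iii) **The Decision List Theorem** (§5). Every task is a decision list of width $O(K^2)$ and is constant on each of polynomially many boxes when $K$ is fixed. This gives a generalization bound whose exponent has the optimal order, and an efficient learner.

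(iv) **Ticket Size** (§6). On binary tokens, $O(K^2\log T)$ heads suffice for near-optimal gain, and some tasks need $\Omega(K^2)$.

## 2 Related Works

**Capacity and Learning.** Edelman et al. (2022) and Trauger and Tewari (2024) prove generalization bounds from weight norms, including the query-key norm. Yang et al. (2026) and Dooley et al. (2026) bound the VC dimension of architectures of given size. Chen and Li (2024) learn a multi-head layer under distributional and nondegeneracy assumptions, in time exponential in a power of the number of heads. Our bounds need none of these restrictions. They require instead a margin on every input, as HSA's necessity argument does.

**Head Counts and Hard Attention.** Kozachinskiy et al. (2026), Hsu (2026), Hsu and Xu (2026) and Rajaraman et al. (2026) prove one-layer lower bounds that depend on the head count and on the size or degree of the readout. Hsu and Xu also treat Lipschitz readouts, for one head computing a minimum and a maximum. The closest result to our main theorem is due to Barceló et al. (2025). They represent a hard head by an order on position-token pairs and show that $H$ hard heads compute only functions of decision-tree rank at most $H$. Such functions are decision lists of width $H$. We use their representation, allow softmax, and replace the head count by the gain.

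**Orders and Committees.** Coupling distributions through one random order is the familiar Gumbel-max or min-wise hashing device (Broder, 1997). Our linear program is an analogue of the fractional dimension of a poset (Brightwell and Scheinerman, 1992). Section 6 adapts the random-order method of Füredi and Kahn (1986) and a lower-bound argument in the style of Dushnik (1950). Lemma 5.1 is a variant of the stable committee theorem of Jiang et al. (2020) and uses their rounding. We add a game that enforces one token per position.

## 3 Preliminaries

### 3.1 Tasks

Position $j\in[T]$ has a finite alphabet $\mathcal V_j$ of size at most $V$. The query and other fixed tokens have alphabets of size one. A *task* is a map $f$ from $\prod_j\mathcal V_j$ onto a set of at least two labels.

A *literal* is a position-token pair, and $N$ is the number of literals. A *partial assignment* is a set with at most one literal per position. We identify a sequence with its $T$ literals. A *box* is a product of subsets of the alphabets.

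A *context* $u$ for $j$ assigns every position except $j$. Two distinct literals $\ell,\ell'$ at $j$ give an *edge* $\{u+\ell,u+\ell'\}$. The edge is *sensitive* if its ends have different labels. A position is *informative* if it has a sensitive edge.

A *decision list of width $w$* is a list of partial assignments of size at most $w$, each with a label. It outputs the label of the first one contained in its input.

### 3.2 Attention and Gain

Head $r$ gives each literal a score $a_r(\ell)>0$, the exponential of its logit against the fixed query, and a Euclidean value $v_r(\ell)$. It computes

$$
h_r(s)=\sum_{\ell\in s}\frac{a_r(\ell)}{Z_r(s)}\,v_r(\ell),\qquad Z_r(s)=\sum_{\ell\in s}a_r(\ell).
$$

Write $\alpha^r_j(s)$ for the weight on position $j$, and drop $r$ when there is one head. Let $h$ concatenate the $H$ heads. Put $R_r=\max_\ell\|v_r(\ell)\|$ and $R^2=\sum_rR_r^2$.

A *readout* maps $h(s)$ to one logit per label. It includes any output projection, residual connection and MLP.

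**Definition 3.1 (Gain).** Suppose each logit is $L$-Lipschitz in $h$, and on every sequence the correct logit exceeds the others by at least $c>0$. The *gain* is $\Lambda=LR/c$. Let $\Lambda^*(f)$ be the infimum of the gain over all layers and readouts for $f$.

HSA's norm condition bounds $L$, and their threshold $\gamma$ plays the role of $1/\Lambda$. All our impossibility results cover their architecture. Our constructions may embed each literal separately, as in Barceló et al. (2025).

**Lemma 3.2 (Separation).** For fixed heads, the least gain over readouts is $R/\delta$, where $\delta=\min\{\|h(s)-h(s')\|:f(s)\ne f(s')\}$.

*Proof.* Between $s$ and $s'$, the difference of their two logits changes by at least $2c$. Hence $c\le L\delta$. Conversely, the logits $g_y(x)=-\operatorname{dist}(x,h(f^{-1}(y)))$ are $1$-Lipschitz and have margin $\delta$. ∎

### 3.3 Heads as Voters

An *order* $\pi$ is a ranking of all literals, and $\operatorname{top}_\pi(s)$ is the earliest literal of $s$. The order *detects* a pair of sequences if their tops differ. It detects the edge $\{u+\ell,u+\ell'\}$ exactly when $\ell$ or $\ell'$ precedes all of $u$.

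**Definition 3.3 (Ticket Number).** $K(f)$ is the least $K$ for which some distribution on orders detects every sensitive edge with probability at least $1/K$.

This is a fractional covering problem. Listing a uniformly random position first shows that $1\le K(f)\le T$.

**Lemma 3.4 (Softmax as a Random Order).** Each head has a distribution $\mu_r$ on orders with the following property. If $P_r$ is the probability that it detects an edge $\{s,s'\}$ at $j$, then

$$
\|h_r(s)-h_r(s')\|\le2R_rP_r,\qquad P_r\le\alpha_j^r(s)+\alpha_j^r(s').
$$

*Proof.* Give the literals independent exponential clocks with rates $a_r(\ell)$, and rank them by ringing time. The law of $\operatorname{top}_\pi(s)$ is the attention distribution on $s$. Thus $h_r(s)=\mathbb E\,v_r(\operatorname{top}_\pi(s))$, which gives the first bound. If the tops differ, one of them lies at $j$, which gives the second. ∎

## 4 The Gain of a Task

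### 4.1 One Head

The *pairwise mass* $\gamma$ of a head is the minimum of $\alpha_j(s)+\alpha_j(s')$ over all positions $j$ and sensitive edges $\{s,s'\}$ at $j$.

**Theorem 4.1 (Pairwise Decoupling Theorem).** Fix the scores of one head. The least gain over all values and readouts lies between $1/(2\gamma)$ and $23/\gamma$.

*Proof sketch.* The lower bound is HSA's inequality. For the upper bound, one-hot values separate differently labelled sequences unless both spread their attention thinly. The label of such a sequence depends only on the scale of its largest score, which a second one-hot code records. Appendix A.1 gives the proof.

HSA deduce that generalizing attention is close in KL divergence to the oracle $\alpha^*$, the uniform distribution on informative positions. When the gain is small relative to $k$, the opposite holds.

**Corollary 4.2 (Distance from the Oracle).** If one head solves a task with $k\ge2$ informative positions at gain $\Lambda$, then

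$$
\max_sD_{\rm KL}(\alpha^*\,\|\,\alpha(s))\ge\tfrac12\ln\frac{k}{48\Lambda}.
$$

*Proof.* Let $Z_0=\min_sZ(s)$. Every informative position has a literal of score at least $\gamma Z_0/2$. Use these literals at $\lfloor k/2\rfloor\ge k/3$ informative positions, and lowest-scoring literals elsewhere.

The other informative positions have oracle mass at least $1/2$ and attention at most $6/(k\gamma)$. By data processing, the divergence is at least $\frac12\ln(k\gamma/6)-\ln2$. Finally, $\gamma\ge1/(2\Lambda)$. ∎

### 4.2 Many Heads

**Theorem 4.3 (Gain Theorem).** If $H$ heads solve $f$ at gain $\Lambda$, then $K(f)\le\min\{4\Lambda^2,\,2\Lambda\sqrt H\}$. Moreover,

$$
K(f)/4\le\Lambda^*(f)^2\le K(f)/2 .
$$

*Proof sketch.* Mixing the distributions $\mu_r$ gives a feasible solution of the linear program. Conversely, any solution can be run with one nearly hard head per order. See Appendix A.2.

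## 5 The Decision List Theorem

### 5.1 Committees

Think of orders as voters and literals as candidates. For a finite measure $\nu$ on orders, write

$$
\beta_\nu(\ell\mid S)=\nu\{\pi:\ell\text{ precedes every literal of }S\}.
$$

**Lemma 5.1 (Committee Lemma).** Let $\nu$ have total mass $|\nu|$, let $\theta>0$, and let $J$ be a set of literals. There is a partial assignment $S\subseteq J$ with $|S|\le16|\nu|/\theta$ such that $\beta_\nu(\ell\mid S)<\theta$ for every $\ell\in J$ at a position not assigned by $S$.

The proof is in Appendix B.

### 5.2 The Structure of Bounded-Gain Tasks

**Theorem 5.2 (Decision List Theorem).** Let $K=K(f)$.

(a) Some partial assignment of size at most $32K$ forces the label.

(b) The sequences are covered by at most $(N+1)^{32K}$ boxes, on each of which $f$ is constant.

(c) $f$ is computed by a decision list of width at most $432K^2$.

*Proof sketch.* Once a committee is fixed, few voters prefer any other literal, so changing it cannot be a sensitive edge. This gives (a) and (b).

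For (c), the exceptions to the rules must also be ordered without cycles, although voters' preferences can be cyclic. We attach to each sequence a closure generated by $O(K^2)$ of its literals. An exchange argument shows that the closure and a committee determine the label. We then list larger closures first. Appendix C gives the proof.

### 5.3 Implications

Let $\mathcal F_\Lambda$ consist of the binary tasks with $\Lambda^*(f)\le\Lambda$ and the two constant functions.

**Corollary 5.3 (Generalization and Learning).** Let $\Lambda\ge1$.

(a) With probability at least $1-\eta$, every member of $\mathcal F_\Lambda$ that fits $n$ independent examples has test error at most
$$
\big(N(N+1)^{128\Lambda^2}+\ln(1/\eta)\big)/n .
$$

(b) On $T$ bits, the VC dimension of $\mathcal F_\Lambda$ is at least $\binom Tw$, where $w=\lfloor2\Lambda^2\rfloor-1$. For fixed $\Lambda$ and large $T$, it is therefore $T^{\Theta(\Lambda^2)}$.

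(c) Under every distribution, $\mathcal F_\Lambda$ is PAC learnable to error $\varepsilon$ in time $N^{O(\Lambda^4)}\operatorname{poly}(1/\varepsilon,\ln(1/\eta))$.

*Proof.* A box is specified by a set of literals. Theorems 4.3 and 5.2(b) therefore give $\log_2|\mathcal F_\Lambda|\le N(N+1)^{128\Lambda^2}$. A union bound proves (a), and the same count bounds the VC dimension from above.

For (b), label the sequences with exactly $w$ ones arbitrarily and all others $0$. Rank the $1$-literals first, in random order. Each end of a sensitive edge has at most $w+1$ ones, so $K\le w+1$ and $\Lambda^*\le\Lambda$.

For (c), width-$w$ decision lists on $N$ Boolean features are PAC learnable in time $N^{O(w)}\operatorname{poly}(1/\varepsilon,\ln(1/\eta))$ (Rivest, 1987). Apply Theorem 5.2(c). ∎

**Remark 5.4 (Confidence Everywhere).** The hypothesis in (a) does not mention test labels. A network's predictions belong to $\mathcal F_\Lambda$ whenever its two logits differ by at least $LR/\Lambda$ on every sequence.

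A margin on the training set alone is not enough. Use one hard head per position, with one-hot values of norm $T^{-1/2}$. Sequences at Hamming distance at least $T/4$ are then $1/\sqrt2$ apart. Hence gain $\sqrt2$ memorizes arbitrary labels on a code of size $2^{\Omega(T)}$.

**Corollary 5.5 (Generated Tokens).** Suppose a one-layer decoder emits $n$ tokens, and each step has gain at most $\Lambda$ on all inputs that reach it. If its last token is the parity or majority of $T$ bits, then $n\Lambda^2\ge T/256$.

*Proof.* By Theorem 5.2(a), fixing at most $128\Lambda^2$ bits fixes the first emitted token. On the remaining box, the next step again has a fixed query. Repeating fixes the answer with at most $128n\Lambda^2$ bits. Both tasks require at least $T/2$. ∎

## 6 Ticket Size

The construction behind Theorem 4.3 may use very many heads. Few are needed.

**Theorem 6.1 (Ticket Size).**

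(a) Every task with ticket number $K$ is solved at gain at most $\sqrt{VK}\le2\sqrt V\Lambda^*$ by $\lceil528\,VK^2\ln(N+1)\rceil$ heads.

(b) For all integers $y,M\ge1$, some task on $(y^2+y)M$ bits has $K\le2y$ and $(\Lambda^*)^2\le y$, but every layer with at most $y^2$ heads has gain at least $\sqrt{M/8}$.

*Proof sketch.* Theorem 5.2(b) groups the sensitive edges into $N^{O(K)}$ families. A randomly thinned order detects a whole family with probability at least $1/(VK)$, so sampling proves (a). For (b), we ask whether at least $2y$ groups of bits contain a one. See Appendix D.

## 7 Worked Examples

| Task | Informative positions | $K$ | $\Lambda^*$ |
|---|---|---|---|
| OR of $T$ bits | $T$ | $1$ | $\Theta(1)$ |
| Parity or modular sum of $k$ operands | $k$ | in $[k/2,k]$ | $\Theta(\sqrt k)$ |
| A pointer selects one of $n$ bits | $n+1$ | in $[n/2,n+1]$ | $\Theta(\sqrt n)$ |

For OR, rank all $1$-literals first. For the other upper bounds, list a random informative position first. For a lower bound $K\ge1/p$, it suffices to give a random sensitive edge that every fixed order detects with probability at most $p$.

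**Modular Sums.** Change a random operand of a uniform sequence to a random different token. The top of either end lies at the changed position with probability at most $1/k$. One head therefore needs gain at least $k/4$, and by Theorem 4.1 the oracle routing attains $O(k)$. So the oracle is near-optimal among single heads on HSA's addition and parity benchmarks. On OR, it needs gain at least $T/4$.

**Retrieval.** Draw the pointer and bits uniformly, and flip the selected bit. Sort the bit positions by their first appearance in $\pi$. If the $i$-th is selected, detection requires the first literal of each earlier position to be absent. This has probability $2^{1-i}$, and the average over $i$ is at most $2/n$. Retrieval thus needs large gain even though every input is sensitive at no more than two positions.

## 8 Discussion

A Lipschitz budget does not limit how many positions a task may depend on. It limits how many rankings of the tokens are needed, fractionally, to notice every decisive change. Adding heads improves the gain at most quadratically, and no number of heads takes a bounded-gain layer beyond narrow decision lists.

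**Limitations and Future Work.** Our results concern one layer, product domains and a margin on every sequence. They do not show that gradient descent finds the constructions. The constructed readouts have small Lipschitz constants, but we do not bound the Frobenius norm of an MLP implementing them. Parity shows that width $\Omega(K)$ can be necessary, and we leave open whether $O(K^2)$ can be improved. We also do not know whether the factors of $V$ in Theorem 6.1 are needed.

## Appendix A: Proofs of the Gain Bounds

### A.1 Proof of Theorem 4.1

Lemma 3.4, applied to an edge attaining $\gamma$, gives $\delta\le2R\gamma$. Lemma 3.2 then gives the lower bound.

For the upper bound, note that the higher-scoring of an edge's two literals receives the larger attention weight. If that weight is below $\gamma/2$, the edge is insensitive. Call such a change *harmless*.

**Blocks of scores.** With $\max\emptyset=0$, put

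$$
W(\tau)=\sum_j\max\{a(\ell):\ell\text{ at }j,\ a(\ell)<\tau\}.
$$

A score $\tau$ is a *barrier* if $W(\tau)\le2\tau/\gamma$. The smallest score is a barrier. Cut the increasing list of distinct scores into blocks, starting a new block at each barrier. Let $v(\ell)$ concatenate a one-hot code for $\ell$ and a one-hot code for its block, so that $R=\sqrt2$.

**Diffuse sequences.** Call $s$ *diffuse* if all its attention weights are below $\gamma/8$. Let $\rho$ be its largest score, and call the block of $\rho$ its top block.

More than $3/4$ of its attention lies in the top block. Indeed, if $\tau\le\rho$ starts that block, the literals of $s$ below $\tau$ have total score at most

$$
W(\tau)\le2\rho/\gamma<Z(s)/4 .
$$

The top block also determines the label. Let $z_\rho$ choose at each position a fixed highest-scoring literal among those of score at most $\rho$. Changing $s$ into $z_\rho$ never lowers $Z$, so every step is harmless.

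If the next score $\tau$ after $\rho$ is not a barrier, then $\tau<\gamma W(\tau)/2=\gamma Z(z_\rho)/2$. Changing $z_\rho$ into $z_\tau$ is then harmless too. Iterating through the block proves the claim.

**Separation.** Put $\epsilon=\gamma/16$. Suppose $f(s)\ne f(s')$ and $\|h(s)-h(s')\|<\epsilon$, with $Z(s)\le Z(s')$. By the first code, each literal's attention differs by less than $\epsilon$ between $s$ and $s'$, where an absent literal has attention zero.

Suppose first that $Z(s')\le2Z(s)$. Every literal in $s\triangle s'$ then has score below $2\epsilon Z(s)$. Change $s$ into $s'$, making the score-increasing changes first. The normalizer stays at least $Z(s)$, so every change is harmless. This is a contradiction.

Suppose instead that $Z(s')>2Z(s)$. A common literal loses more than half its attention in passing from $s$ to $s'$, so its attention in $s$ is below $2\epsilon$. Both sequences are therefore diffuse. Their labels differ, so their top blocks differ. One coordinate of the second code then differs by more than $1/2>\epsilon$, again a contradiction.

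Thus $\delta\ge\gamma/16$, and the least gain is at most $16\sqrt2/\gamma<23/\gamma$. ∎

### A.2 Proof of Theorem 4.3

On every sensitive edge, Lemmas 3.2 and 3.4 give

$$
\frac{R^2}{\Lambda^2}\le4\sum_rR_r^2P_r^2\le4\sum_rR_r^2P_r .
$$

So the mixture of the $\mu_r$ with weights $R_r^2/R^2$ detects the edge with probability at least $1/(4\Lambda^2)$.

We also have $R/\Lambda\le2\sum_rR_rP_r$ and $\sum_rR_r\le\sqrt H R$. So the mixture with weights proportional to $R_r$ detects it with probability at least $1/(2\Lambda\sqrt H)$.

Conversely, let $\mu$ detect every sensitive edge with probability at least $p$. Suppose $f(s)\ne f(s')$. A shortest path from $s$ to $s'$ contains a sensitive edge, whose ends $z$ satisfy $s\cap s'\subseteq z\subseteq s\cup s'$.

If $s$ and $s'$ have the same top, that literal lies in $s\cap s'$ and is earliest in $s\cup s'$. It is then the top of both ends of the edge. Hence $\mu$ detects $\{s,s'\}$ with probability at least $p$.

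For each $\pi$ in the support of $\mu$, use a head with scores $\exp(-b\operatorname{rank}_\pi(\ell))$ and one-hot values of norm $\sqrt{\mu(\pi)}$. Then $R=1$. As $b\to\infty$, the squared distance between $h(s)$ and $h(s')$ tends to twice their detection probability. The least gain therefore tends to a limit of at most $1/\sqrt{2p}$. Take $p=1/K$. ∎

## Appendix B: Proof of the Committee Lemma

Let $\kappa$ be the least constant that can replace $16$ for all $\nu,\theta,J$ on the given literals. It is at most $T$: the empty set works when $|\nu|<\theta$, and a maximal partial assignment in $J$ always works. We show that $\kappa\le8+\kappa/2$.

**An entry game.** The positions are the players. Each either abstains, for payoff $\theta/8$, or enters one of its literals in $J$. An entrant receives the $\nu$-mass of the orders in which it is the earliest entrant.

Every finite game has a mixed equilibrium (Nash, 1951). Let $U$ be the random partial assignment formed by the entrants in such an equilibrium. Each entering action in use earns at least $\theta/8$ in expectation, and entrants earn at most $|\nu|$ in total. Hence

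$$
\mathbb E|U|\le8|\nu|/\theta .
$$

Let $w_\pi(\ell)$ be the probability that $\ell$ precedes all of $U$ in $\pi$. Suppose the position of $\ell\in J$ abstains with positive probability. Entering $\ell$ is not a profitable deviation, so $\int w_\pi(\ell)\,d\nu\le\theta/8$. By Markov's inequality,

$$
\nu\{\pi:w_\pi(\ell)>1/4\}\le\theta/2. \tag{1}
$$

**Rounding.** Call $\pi$ *unserved* if some literal with $w_\pi(\ell)\le1/4$ precedes all of $U$. In that event, the earliest literal satisfying $w_\pi(\ell)\le1/4$ also precedes all of $U$. So each order is unserved with probability at most $1/4$. The restriction $\nu'$ of $\nu$ to unserved orders therefore has $\mathbb E|\nu'|\le|\nu|/4$.

For each outcome $U$ of positive probability, apply the definition of $\kappa$ to $\nu'$, the threshold $\theta/2$, and the literals of $J$ at positions not assigned by $U$. This gives $S'$ with $|S'|\le2\kappa|\nu'|/\theta$. Put $S=U\cup S'$.

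Take $\ell\in J$ at a position not assigned by $S$, and consider the orders in which $\ell$ precedes all of $S$. The unserved ones have mass below $\theta/2$. The others have $w_\pi(\ell)>1/4$, so their mass is at most $\theta/2$ by (1).

Thus every outcome gives a valid $S$, and $\mathbb E|S|\le(8+\kappa/2)|\nu|/\theta$. It follows that $\kappa\le16$. ∎

## Appendix C: Proof of the Decision List Theorem

Fix a distribution $\mu$ attaining $K$, write $\beta=\beta_\mu$, and put $m=32K$. For literals $\ell,\ell'$ at $j$ and a context $u$ for $j$, the definition of $K$ gives

$$
\beta(\ell\mid u)+\beta(\ell'\mid u)<1/K\quad\Longrightarrow\quad f(u+\ell)=f(u+\ell'). \tag{2}
$$

Say that $S$ *shields* $\ell$ if $\beta(\ell\mid S)<1/(2K)$. Supersets of $S$ then shield $\ell$ too. By Lemma 5.1, every partial assignment $z$ has a *committee*: a subset $C$ of size at most $m$ that shields every literal of $z\setminus C$.

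### C.1 Certificates and Boxes

For a partial assignment $C$, let $B(C)$ be the box of sequences that contain $C$ and whose other literals are all shielded by $C$. By (2), no edge inside $B(C)$ is sensitive. So $f$ is constant on $B(C)$.

Lemma 5.1, with $J$ the set of all literals, gives $C$ of size at most $m$ such that $B(C)$ contains every extension of $C$. This proves (a).

Every sequence lies in the box of its committee, and there are at most $(N+1)^m$ possible committees. This proves (b).

### C.2 Closures

Put $t=\lfloor100K\rfloor$. Since $K\ge1$,

$$
2^{-(t-3m-1)}\le2^{-(4K-2)}\le\frac1{4K}. \tag{3}
$$

A partial assignment $z$ *buries* $\ell$ if

$$
\mu\{\pi:\text{fewer than }t\text{ literals of }z\text{ precede }\ell\}<\frac1{4K}.
$$

For a set $G$ of literals, repeatedly add any literal buried by a partial assignment contained in the current set. Call the result $\operatorname{cl}(G)$. It is the smallest superset of $G$ closed under this rule, so $\operatorname{cl}$ is monotone and idempotent. A closure may contain several literals at one position.

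**Lemma C.1 (Generators).** Every sequence $s$ has a subset $G$ with $\operatorname{cl}(G)=\operatorname{cl}(s)$ and $|G|\le400K^2$.

*Proof.* Take a minimal subset with the same closure. No $\ell\in G$ is buried by $G-\ell$. Hence each $\ell\in G$ is among the first $t$ literals of $G$ with probability at least $1/(4K)$. Summing over $\ell$ gives $|G|\le4Kt$. ∎

**Lemma C.2 (Exchange).** Let $C_0$ be a committee of a sequence $s$. Every sequence $s'$ with $C_0\subseteq s'\subseteq\operatorname{cl}(s)$ has $f(s')=f(s)$.

*Proof.* Build the closure as $F_0=s$ and $F_i=F_{i-1}+\ell_i$, where $\ell_i$ is buried by a partial assignment $z_i\subseteq F_{i-1}$.

Let $j$ be a position not assigned by $C_0$, and let $u\supseteq C_0$ be a context for $j$. Call a literal at $j$ *$i$-free in $u$* if it lies in $F_i$ or is shielded by a subset of $u$ of size at most $m$. We prove by induction on $i$:

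> For all such $j$ and $u$, any two $i$-free literals $\ell,\ell'$ satisfy $f(u+\ell)=f(u+\ell')$.

For the last index $i$, this lets us change $s$ into $s'$ one position at a time, which proves the lemma.

**Base case.** The literal of $s$ at $j$ is shielded by $C_0$. So every $0$-free literal is shielded by a subset of $u$ of size at most $m$, and (2) applies.

**Inductive step.** The only new case has $\ell=\ell_i$ and $\ell'$ an $(i-1)$-free literal. One of the following holds.

1. Some $D\subseteq u$ with $|D|\le m$ shields $\ell'$. This includes $\ell'\in F_0$. Set $z'=z_i$.
2. Some partial assignment $z'\subseteq F_{i-1}$ buries $\ell'$. Set $D=\emptyset$.

Let $C$ be a committee of $u$. Freeze position $j$ and the positions of $C_0\cup C\cup D$. At most $3m+1$ positions are frozen.

At each other position, independently choose $z_i$ or $z'$ by a fair coin. If the chosen assignment has a literal there, overwrite the literal of $u$ with it. Call the resulting context $u^*$.

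Perform these overwrites one at a time, starting from either $u+\ell$ or $u+\ell'$. The old literal is shielded by $C$, which remains in place. The new literal lies in $F_{i-1}$. Both are thus $(i-1)$-free in a context containing $C_0$. By induction, every outcome satisfies

$$
f(u^*+\ell)=f(u+\ell),\qquad f(u^*+\ell')=f(u+\ell'). \tag{4}
$$

Now fix an order in which at least $t$ literals of $z_i$ precede $\ell$. At least $t-3m-1$ of them lie at unfrozen positions. These enter $u^*$ independently, each with probability at least $1/2$. By (3), none enters with probability at most $1/(4K)$. The remaining orders have mass below $1/(4K)$, so

$$
\mathbb E\,\beta(\ell\mid u^*)<\frac1{2K}.
$$

The same bound holds for $\ell'$. In case 1 it follows from $D\subseteq u^*$, and in case 2 from the same argument with $z'$.

Some outcome therefore has $\beta(\ell\mid u^*)+\beta(\ell'\mid u^*)<1/K$. Equations (2) and (4) complete the induction. ∎

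### C.3 The List

For each sequence $s$, choose a generator $G(s)$ from Lemma C.1 and a committee $C(s)$. Form the rule with condition $G(s)\cup C(s)$ and label $f(s)$. Its width is at most $400K^2+32K\le432K^2$. Sort the rules by decreasing $|\operatorname{cl}(s)|$.

On input $s'$, the rule of $s'$ applies, so some rule applies first. Let it be the rule of $s$. Then $|\operatorname{cl}(s)|\ge|\operatorname{cl}(s')|$.

On the other hand, $G(s)\subseteq s'$ gives $\operatorname{cl}(s)\subseteq\operatorname{cl}(s')$. The closures are therefore equal, and $C(s)\subseteq s'\subseteq\operatorname{cl}(s)$. By Lemma C.2 the output is correct. This proves (c). ∎

## Appendix D: Proof of the Ticket Size Theorem

### D.1 Upper Bound

Take the boxes of Theorem 5.2(b). Choose boxes $B,B'$ with different labels and distinct literals $\ell,\ell'$ at a position $j$. Their *family* consists of the edges with $u+\ell\in B$ and $u+\ell'\in B'$.

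All these edges are sensitive, and every sensitive edge belongs to a family. There are fewer than $(N+1)^{66K}$ families.

In a nonempty family, $u$ ranges over a product $\prod_{i\ne j}Q_i$ with $1\le|Q_i|\le V$. For an order $\pi$, let $b_i$ count the literals of $Q_i$ that precede both $\ell$ and $\ell'$. Averaging the detection probability over uniform $u$ gives

$$
\mathbb E_{\pi\sim\mu}\prod_{i\ne j}\Big(1-\frac{b_i}{|Q_i|}\Big)\ge\frac1K .
$$

Thin $\pi$ by keeping each literal independently with probability $1/V$ and moving the others to the end. The new order detects the whole family if the earlier of $\ell,\ell'$ is kept and the $\sum_ib_i$ counted literals are not. Given $\pi$, this has probability

$$
\frac1V\prod_{i\ne j}\Big(1-\frac1V\Big)^{b_i}\ge\frac1V\prod_{i\ne j}\Big(1-\frac{b_i}{|Q_i|}\Big).
$$

So each family is detected in full with probability at least $1/(VK)$.

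Draw $H\ge528VK^2\ln(N+1)$ thinned orders independently. By the Chernoff bound, the probability that at most $H/(2VK)$ of them detect a given family in full is at most

$$
e^{-H/(8VK)}\le(N+1)^{-66K}.
$$

Hence some sample detects every sensitive edge with frequency greater than $1/(2VK)$. Apply the construction of Appendix A.2 to the uniform distribution on this sample. For large finite logits, its gain is at most $\sqrt{VK}$. ∎

### D.2 Lower Bound

Divide the bits into $y^2+y$ groups of size $M$. Let $f=1$ when at least $2y$ groups contain a one.

Rank the $1$-literals first, group by group, with the groups in random order. A sensitive edge activates one new group when exactly $2y-1$ are active. It is detected with probability $1/(2y)$. Thus $K\le2y$ and $(\Lambda^*)^2\le y$.

Consider $H\le y^2$ heads. Let $A_r(i)$ be the total score in head $r$ of the $1$-literals of group $i$. For each head, choose a *leader* maximizing $A_r$. There is a set $I$ of $y$ groups containing no leader.

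For each head, also choose a maximizer of $A_r$ within $I$. Some $i_0\in I$ is chosen by at most $H/y\le y$ heads. Let $G$ consist of $I-i_0$ and the leaders of those heads.

Then $|G|\le2y-1$ and $i_0\notin G$. Every head has a group $i\in G$ with $A_r(i)\ge A_r(i_0)$. Enlarge $G$ to exactly $2y-1$ groups, still avoiding $i_0$.

Let $s$ be one on the groups in $G$ and zero elsewhere. Obtain $s'$ by flipping a uniformly random bit $j$ of group $i_0$. This edge is sensitive.

Attention sums to one, so $\mathbb E\,\alpha_j^r(s)\le1/M$. Since $Z_r(s')\ge A_r(i_0)$, we also have $\mathbb E\,\alpha_j^r(s')\le1/M$. Lemma 3.4 now gives

$$
\delta^2\le4\sum_rR_r^2\,\mathbb E P_r\le\frac{8R^2}{M}.
$$

By Lemma 3.2, the gain is at least $\sqrt{M/8}$. ∎
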